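# Basic Stability of Locally Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levy, Poliquin and Rockafellar characterized the Lipschitzian stability of a local minimizer under joint shifts in problem parameters and linear tilts. They left open the case of the parameters alone, called basic stability. Under their hypotheses of continuous prox-regularity and a constraint qualification, we find second-order conditions that are necessary and sufficient for basic stability to hold whatever $\mathcal C^2$ term with vanishing 2-jet is added to the objective. These conditions do not imply tilt stability. For inequality-constrained programs under the Mangasarian–Fromovitz condition, we determine exactly which first and second derivatives guarantee basic stability. For definable data, both criteria are necessary for basic stability itself outside a null set of quadratic perturbations, and outside a null set of tilts basic and full stability coincide at every parameter value.

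**Keywords:** Parameterized optimization, basic stability, full stability, prox-regularity, directional coderivatives, degenerate nonlinear programs, o-minimal structures.

## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ be proper and lower semicontinuous (lsc), with $d\ge1$ and with constraints expressed by infinite values. Consider the problems

$$\mathcal P(u,v)\qquad\text{minimize } f(x,u)-\langle v,x\rangle\text{ over }x\in\mathbb R^n .$$

The vector $u$ is the parameter of the model, while the tilt $v$ is auxiliary. Given a feasible solution $\bar x$ to $\mathcal P(\bar u,\bar v)$ and $\delta>0$, put

$$m_\delta(u,v)=\inf_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\},\qquad M_\delta(u,v)=\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\},$$

the second set being empty when $m_\delta(u,v)=\infty$.

**Definition 1.1** (stability [1]). *The point $\bar x$ is stable (in the basic sense) if, for some $\delta>0$, one has $M_\delta(\bar u,\bar v)=\{\bar x\}$ and both $M_\delta(\cdot,\bar v)$ and $m_\delta(\cdot,\bar v)$ are single-valued and Lipschitz continuous around $\bar u$. It is tilt stable if this holds with respect to $v$ at $u=\bar u$, and fully stable if it holds jointly in $(u,v)$.*

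Each property persists when $\delta$ is decreased. Levy, Poliquin and Rockafellar [1], extending [2], characterized full stability by two conditions on a coderivative of $\partial_xf$. They set basic stability aside as a much harder problem, and suggested that a general result about it might need a qualification amounting to good behavior under tilts. The subsequent theory, including [3]–[7], has concentrated on properties involving tilts.

There is an obstacle to any second-order treatment of basic stability. The origin is stable for $(x-u)^4$ but not for $-(x-u)^4$, and these functions agree there to second order. The most that a second-order condition can certify is the following property. Call a $\mathcal C^2$ function $h(x,u)$ *flat* if its value, gradient and Hessian vanish at $(\bar x,\bar u)$.

**Definition 1.2** (robust stability). *The point $\bar x$ is robustly stable if it is stable for $f+h$ whenever $h$ is flat.*

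Our main result, Theorem 2.3, characterizes robust stability under the hypotheses of [1] and gives its exact modulus. The criterion is therefore the weakest sufficient condition for basic stability that is unaffected by flat terms. Theorem 2.6 solves the corresponding problem explicitly for inequality-constrained programs under the Mangasarian–Fromovitz constraint qualification (MFCQ), with flat terms allowed in the constraints too.

Two further theorems concern Definition 1.1 itself, for semialgebraic and other definable data. By Theorem 2.7, these criteria are necessary for basic stability for almost all values of the second derivatives. By Theorem 2.8, for almost every $\bar v$, every stable solution is fully stable, whatever $\bar u$ may be. Thus tilt stability is not needed at a given point, but the suggestion in [1] is borne out for almost every tilt. We do not characterize the exceptional cases, such as $(x-u)^4$, in which higher-order terms decide.

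For nonlinear programs, Lipschitz dependence follows from linear independence of the active gradients and the strong second-order sufficient condition [8]. It can fail when independence is weakened to MFCQ [9], and is restored by a constant rank assumption [10]. Klatte and Kummer [11] characterized it for stationary points under canonical perturbations, which include tilts. For a prescribed parameterization, the auxiliary programs of Gauvin and Janin [12] and Shapiro [13] (see also [14]) give estimates relative to the reference solution and directional derivatives. Those programs reappear below, but stability also requires comparing two perturbed solutions.

Closest to our approach is the work of Gfrerer and Outrata [15], [16]. They use directional coderivatives to obtain sufficient conditions for the Aubin property of implicit mappings with a prescribed parameterization. For the mapping of stationary points, that property does not settle the stability of minimizers, as an example in §2 shows. Definition 1.2 is modeled on the sufficiency of jets in singularity theory [17]. Generic stability in semialgebraic optimization was established in [18], where the exceptional set involves all the perturbation parameters. Theorem 2.8 excludes no value of $u$.

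## 2. Main Results

We use the notation of [19], with $\mathbb B$ the closed unit ball. Let

$$\Gamma=\operatorname{gph}\partial_xf=\{(x,u,v)\mid v\in\partial_xf(x,u)\}.$$

The relation $(x^*,u^*)\in D^*(\partial_xf)(x,u|v)(v^*)$ means that $(x^*,u^*,-v^*)$ belongs to the limiting normal cone $N_\Gamma(x,u,v)$. Except in connection with Theorem 2.8, we normalize to $(\bar x,\bar u,\bar v)=0$ and $f(0,0)=0$. The hypothesis of [1, Theorem 2.3] is then as follows.

**(H)** The origin belongs to $\Gamma$, and $(0,y)\in\partial^\infty f(0,0)$ only for $y=0$. One has $f(x,u)\to0$ as $(x,u,v)\to0$ in $\Gamma$. There are $r\ge0$ and a neighborhood $X\times U\times V$ of the origin such that

$$f(x',u)\ge f(x,u)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2\quad\text{for }x'\in X,\ (x,u,v)\in\Gamma\cap(X\times U\times V).\tag{2.1}$$

This holds at stationary points of strongly amenable functions with compatible parameterization [1, Proposition 2.2].

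**Definition 2.1** (tangent objectives). *A scaling with direction $\omega$ is a sequence $(t_k,u_k)$ with $0<t_k\to0$ and $u_k/t_k\to\omega$. A tangent objective along it is a proper function $\varphi$ that is the epi-limit of*

$$\varphi_k(\xi)=t_k^{-2}\,[f(t_k\xi,u_k)-\alpha_k]\tag{2.2}$$

*for some real numbers $\alpha_k$.*

**Definition 2.2** (optimal coderivative). *A sequence $(x_k,u_k,v_k)\in\Gamma$ is optimal if, for some $0<t_k\to0$,*

$$(x_k,u_k,v_k)/t_k\to(\xi,\omega,0)\quad\text{with }\omega\ne0,\tag{2.3}$$

*and $\xi$ minimizes a tangent objective along $(t_k,u_k)$. We write $(x^*,u^*)\in\mathcal D(v^*)$ if $(x^*,u^*,-v^*)$ is a limit of vectors in $N_\Gamma(x_k,u_k,v_k)$ along an optimal sequence.*

**Theorem 2.3** (robust basic stability). *Under (H), the following are equivalent.*

(i) *The point $\bar x$ is robustly stable.*

(ii) *There is $\theta>0$ such that $\bar x$ is stable for $f+h$ whenever $h\in\mathcal C^2$, $\nabla_xh(0,0)=0$ and $|\nabla^2h(0,0)|<\theta$.*

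(iii) *There are $\delta,\varepsilon,\kappa,\sigma>0$ such that $M_\delta$ is single-valued and $\kappa$-Lipschitz on*

$$\Sigma_\varepsilon=\{(u,v)\mid |u|\le\varepsilon,\ |v|\le\varepsilon|u|\},$$

*with $M_\delta(0,0)=0$ and*

$$f(x,u)-\langle v,x\rangle\ge m_\delta(u,v)+\sigma|x-M_\delta(u,v)|^2\quad\text{for }|x|\le\delta,\ (u,v)\in\Sigma_\varepsilon.\tag{2.4}$$

(iv) *The following second-order conditions hold:*

- (a) *no tangent objective has more than one minimizer, and those with direction $0$ are minimized at $0$;*
- (b) *$(x^*,u^*)\in\mathcal D(v^*)$, $v^*\ne0\ \Rightarrow\ \langle x^*,v^*\rangle>0$;*
- (c) *$(0,u^*)\in\mathcal D(0)\ \Rightarrow\ u^*=0$.*

*In that case, with $x^h(u)$ the local solution for $f+h$,*

$$\max_{h\ \mathrm{flat}}\ \operatorname{lip}x^h(0)=\sup\{|u^*|\mid (x^*,u^*)\in\mathcal D(v^*)\text{ for some }v^*,\ |x^*|\le1\}.\tag{2.5}$$

The proof is in §4. The conditions for full stability in [1] are (b) and (c) with $D^*(\partial_xf)(0,0|0)$ in place of $\mathcal D$. Here they are imposed only along the minimizers that the given parameter can reach. Condition (a) decides between competing branches of stationary points.

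For a fixed vector $(\xi,\omega,0)$, the limits of normals along all sequences in $\Gamma$ satisfying (2.3) define the *directional coderivative* used in [15]. Recall that $\partial_xf$ is *proto-differentiable* at the origin if the sets $t^{-1}\Gamma$ converge as $t\searrow0$. This holds for fully amenable functions with compatible parameterization [20].

**Corollary 2.4** (directional form). *Suppose (H) holds and $\partial_xf$ is proto-differentiable at the origin. Then the equivalences in Theorem 2.3 remain valid with (b) and (c) imposed on the directional coderivatives in all directions $(\xi,\omega,0)$ such that $\omega\neq0$ and $\xi$ minimizes a tangent objective with direction $\omega$.*

This is also proved in §4. Next, consider $f=g_0+\delta_K\circ G$, where $g_0$ and $G$ are $\mathcal C^2$, $K$ is a closed convex cone, $G(0,0)=0$, and $A=\nabla_xG(0,0)$ is surjective. Suppose the origin is stationary with multiplier $\bar y$ in the polar cone $K^\circ$, and let $L=g_0+\langle\bar y,G\rangle$. Assume that a local $\mathcal C^2$ diffeomorphism $\Phi$, with $\Phi(\bar y)=0$ and $\nabla\Phi(\bar y)=I$, carries $K^\circ$ locally onto its tangent cone $T$ at $\bar y$. After the standard reduction [14, §3.4.4], this covers nondegenerate nonlinear, second-order cone and semidefinite programs.

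**Corollary 2.5** (nondegenerate conic case). *In this setting, $\bar x$ is robustly stable if and only if the problem*

$$\text{minimize }\tfrac12\langle(\xi,\omega),\nabla^2L(0,0)(\xi,\omega)\rangle\ \text{ in }\xi\quad\text{subject to }\nabla G(0,0)(\xi,\omega)\in K\cap\bar y^\perp\tag{2.6}$$

*has a unique solution for every $\omega$, and for $\omega\ne0$ this solution is fully stable with $\omega$ as parameter.*

**Proof.** Write $f=L+\delta_K(G)-\langle\bar y,G\rangle$. The functions $\delta_K-t^{-1}\langle\bar y,\cdot\rangle$ increase to the indicator of $K\cap\bar y^\perp$ as $t\searrow0$. Along any scaling, surjectivity of $A$ provides $\xi_k\to\xi$ with $G(t_k\xi_k,u_k)=t_k\nabla G(0,0)(\xi,\omega)$. Expanding $L$, we see that the tangent objectives are, up to constants, the essential objectives of (2.6). By homogeneity, (a) thus amounts to uniqueness in (2.6) together with solvability for $\omega=0$. Under robust stability every tangent objective has a minimizer, by (4.4) below.

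Define a $\mathcal C^1$ function $y(x,u,v)$ near the origin by requiring that $\varrho=v-\nabla_xg_0-\nabla_xG^\top y$ lie in $\ker A$. Locally $\Gamma=\Theta^{-1}(Z)$, where

$$\Theta=(\varrho,\ \Phi(y),\ \nabla\Phi(y)^{-\top}G),\qquad Z=\{0\}\times\operatorname{gph}N_T .$$

With its first component regarded as an element of $\ker A$, $\Theta$ is a $\mathcal C^1$ submersion vanishing at the origin. Since $T$ is polar to $K\cap\bar y^\perp$, the partial subgradient graph for (2.6) is $\Gamma_0=\nabla\Theta(0)^{-1}(Z)$.

Now $N_\Gamma(p)=\nabla\Theta(p)^\top N_Z(\Theta(p))$ by [19, 6.7], and $Z$ is a closed cone. Hence limits of normals to $\Gamma$ at points $p_k$ with $p_k/t_k\to p$ lie in $N_{\Gamma_0}(p)$. All of that cone is obtained by choosing $p_k$ with $\Theta(p_k)=t_k\nabla\Theta(0)p$. So (b) and (c) are the conditions of [1, Corollary 2.5] at the solutions of (2.6) for $\omega\neq0$. □

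For example, let $1<\beta<4$ and minimize

$$\tfrac12x_1^2+2x_1x_2+\tfrac12x_2^2-u(\beta x_1+2x_2)\quad\text{over }x\in\mathbb R^2_+ .$$

This problem coincides with its own problem (2.6). For $u\le0$ the only stationary point is $0$. For $u>0$ there are a saddle point and two local minimizers, $(\beta u,0)$ and $(0,2u)$. The origin is robustly stable if $\beta\ne2$ and is not stable if $\beta=2$. In both cases the stationary point mapping has the Aubin property, and tilt stability fails because tilts $(s,s)$ with $s>0$ produce two minimizers.

We turn to degenerate constraints. Consider

$$\text{minimize } g_0(x,u)\quad\text{subject to } g_i(x,u)\le0,\ i=1,\dots,m,\tag{2.7}$$

with $\mathcal C^2$ data vanishing at the origin; inactive constraints have been discarded. For $p=(\xi,\omega)$, write the linear and quadratic Taylor terms of $g_i$ as

$$\ell_i(p)=\langle a_i,\xi\rangle+\langle b_i,\omega\rangle,\qquad q_i(p)=\tfrac12\langle p,\nabla^2g_i(0,0)p\rangle .$$

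For $\mu\in\mathbb R^m$ put $a_\mu=\sum_{i=1}^m\mu_ia_i$, and define $b_\mu$ and $q_\mu$ likewise. MFCQ means that some $\xi$ has $\langle a_i,\xi\rangle<0$ for $i=1,\dots,m$. It makes $\Lambda=\{\lambda\ge0\mid a_0+a_\lambda=0\}$ bounded.

Expanding the data along $tp+t^2p'$, where $p'=(\xi',\omega')$, leads to a problem in the lexicographic order $\preceq$ of $\mathbb R^2$:

$$\mathcal T(\omega,\omega')\qquad\begin{aligned}&\text{minimize }\ \big(\ell_0(p),\ \ell_0(p')+q_0(p)\big)\ \text{ in }(\xi,\xi')\\&\text{subject to }\big(\ell_i(p),\ \ell_i(p')+q_i(p)\big)\preceq(0,0),\quad i=1,\dots,m.\end{aligned}$$

A constraint here is *active* if both components vanish. A *basis* at a solution is a pair $(J,\lambda)$ in which $J$ is a set of at most $n$ active indices, $\lambda\in\Lambda$ is supported on $J$, and

$$\nabla_\xi(q_0+q_\lambda)(p)+a_\eta=0\quad\text{for some }\eta\text{ supported on }J\text{ with }\eta_i\ge0\text{ when }\lambda_i=0.\tag{2.8}$$

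No independence is presumed. Let $Z_J=\{\mu\in\mathbb R^J\mid a_\mu=0\}$.

**Theorem 2.6** (nonlinear programs). *Assume MFCQ and $\Lambda\ne\emptyset$. The origin is stable in every program obtained from (2.7) by adding flat functions to $g_0,\dots,g_m$ if and only if*

- (N1) *each $\mathcal T(\omega,\omega')$ has solutions, all with the same $\xi$, and $\xi=0$ when $\omega=0$;*

*and, for every basis $(J,\lambda)$ at every solution of every $\mathcal T(\omega,\omega')$ with $\omega\ne0$,*

- (N2) *$b_\mu=0$ for all $\mu\in Z_J$;*
- (N3) *$\nabla_\xi q_\mu(p)\notin\operatorname{span}\{a_i\mid i\in J\}$ for all nonzero $\mu\in Z_J$;*
- (N4) *$(q_0+q_\lambda)(\zeta,0)>0$ for all $\zeta\neq0$ orthogonal to the vectors $a_i$, $i\in J$, and $\nabla_\xi q_\mu(p)$, $\mu\in Z_J$.*

This is proved in §5. Condition (N3) is a form of 2-regularity; compare its use for tilt stability in [21]. As an illustration, take

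$$\text{minimize }\tfrac12|x|^2-x_2\quad\text{subject to } x_2\le0,\quad x_2+ux_1+\tfrac12u^2+x_1^3\le0 .$$

The solutions of $\mathcal T(\omega,\omega')$ have $\xi=(-\omega/2,0)$. For $\omega\ne0$ the only basis is $J=\{1,2\}$ with $\lambda=(\frac12,\frac12)$. The space $Z_J$ is spanned by $\mu=(-1,1)$, for which $b_\mu=0$ and $\nabla_\xi q_\mu(p)=(\omega,0)$. Thus (N1)–(N4) hold, although the constant rank condition fails.

Full stability fails too. For small $u<0$ both constraints are active at a point $(x_1(u),0)$ with $x_1(u)\sim\sqrt{-u}$. This point is the solution, with multipliers $(\frac12,\frac12)$, for a tilt that tends to $0$ with $u$. When that tilt is held fixed the solution locally follows $x_1(u)$, whose derivative is unbounded as $u\to0$.

In the remaining theorems, *definable* refers to an o-minimal structure on the real field [22]. Semialgebraic functions qualify, as do analytic functions restricted to closed balls. A set is *negligible* if it is nowhere dense and has measure zero.

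**Theorem 2.7** (necessity for almost all Hessians).

(1) *Let $f$ satisfy (H) and be definable near the origin. For all quadratic forms $q(x,u)$ outside a negligible set, the origin is stable for $f+q$ if and only if $f+q$ satisfies (a)–(c).*

(2) *Let (2.7) have data definable near the origin, with MFCQ and $\Lambda\ne\emptyset$. Add a quadratic form in $(x,u)$ to each of $g_0,\dots,g_m$. For all tuples of forms outside a negligible set, the origin is stable in the resulting program if and only if that program satisfies (N1)–(N4).*

**Theorem 2.8** (basic and full stability for almost all tilts). *Let $f$ be proper, lsc and definable. There is a negligible set $\mathcal E\subset\mathbb R^n$ such that, for every $\bar v\notin\mathcal E$ and every $\bar u$, each stable solution to $\mathcal P(\bar u,\bar v)$ is fully stable.*

These are proved in §6. For $\bar v\notin\mathcal E$, it follows that the conditions of [1] characterize basic stability wherever (H) holds.

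Definability cannot be dropped from Theorem 2.8, even for convex $\mathcal C^2$ functions. Take a strictly increasing $\mathcal C^1$ function $a$ on $\mathbb R$ whose critical values form the middle-thirds Cantor set. To construct it, let $a'$ vanish on a Cantor set whose gaps of generation $j$ have length $(2/5)^j$, with a bump of integral $3^{-j}$ on each such gap. Let $f(x,u)=F(x)+F(x+u)$, where $F'=a$.

The solution of $a(x)+a(x+u)=v$ is 1-Lipschitz in $u$, since $x$ decreases and $x+u$ increases with $u$. Every minimizer is therefore stable. But each $v\in[0,2]$ is a sum of two critical values of $a$. For a suitable $u$ the minimizer then has $\nabla^2_{xx}f=0$ and is not tilt stable.

## 3. Proximal Analysis of Tangent Objectives

In this section and the next, (H) is in force. Multiplying $f$ by a positive constant affects none of the assertions, so we take $r=\frac12$. We use the following fact [1, Proposition 3.5]. It needs only the condition on $\partial^\infty f$, which persists when a $\mathcal C^2$ function is added to $f$.

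**(F)** If $M_\delta(0,0)=\{0\}$, then $m_\delta$ is Lipschitz continuous around the origin, and the sets $M_\delta(u,v)$ are nonempty there and shrink to $\{0\}$ as $(u,v)\to0$.

Fix $\delta_0>0$ with $\delta_0\mathbb B\subset X$ and let

$$P(z,u)=\operatorname*{argmin}_{|x|\le\delta_0}\{f(x,u)+\tfrac12|x-z|^2\}.$$

The first lemma is a parametric version of facts from [23].

**Lemma 3.1** (proximal coordinates). *Near the origin, $P$ is single-valued and continuous with $P(0,0)=0$, and*

$$(x,u,v)\in\Gamma\iff x=P(x+v,u).\tag{3.1}$$

*There $P(\cdot,u)$ is 2-Lipschitz and is the gradient of a convex function. For $x=P(z,u)$ and $|x'|\le\delta_0$,*

$$f(x',u)+\tfrac12|x'-z|^2\ge f(x,u)+\tfrac12|x-z|^2+\tfrac14|x'-x|^2.\tag{3.2}$$

**Proof.** For $(x,u,v)\in\Gamma$ near the origin and $z=x+v$, inequality (3.2) is a rearrangement of (2.1). It gives $P(z,u)=\{x\}$, and in particular $P(0,0)=\{0\}$.

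By (F), applied to $f+\frac12|x|^2$, the sets $P(z,u)$ are nonempty and shrink to $\{0\}$. Their elements therefore satisfy the first-order condition $(x,u,z-x)\in\Gamma$. This proves single-valuedness and (3.1). The minimum value is continuous by (F), so $P$ has closed graph and is continuous.

Adding two instances of (3.2) gives $\langle z_1-z_2,x_1-x_2\rangle\ge\frac12|x_1-x_2|^2$, whence the Lipschitz bound. Finally, $P(\cdot,u)$ is a continuous selection of subgradients of the convex function $z\mapsto\max_{|x|\le\delta_0}\{\langle z,x\rangle-f(x,u)-\frac12|x|^2\}$, so it is its gradient. □

**Lemma 3.2** (existence of tangent objectives). *Let $(t_k,u_k)$ be a scaling with $P(0,u_k)/t_k\to\xi_0$, and let $\alpha_k$ be the minimum value in the definition of $P(0,u_k)$. A subsequence of (2.2) then epi-converges to a tangent objective $\varphi$. The function $\varphi+\frac12|\cdot|^2$ has minimum value $0$, attained only at $\xi_0$.*

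**Proof.** Put $\xi_k=P(0,u_k)/t_k$. By (3.2),

$$\varphi_k(\xi)+\tfrac12|\xi|^2\ge\tfrac14|\xi-\xi_k|^2\quad\text{for }|\xi|\le\delta_0/t_k,$$

with equality at $\xi_k$. A subsequence epi-converges [19, 7.6]. Its limit satisfies the same inequality with $\xi_0$ in place of $\xi_k$, with equality at $\xi_0$. □

The definition of epi-convergence also gives the following. If $x_k\in M_\delta(u_k,0)$ and $x_k/t_k\to\xi$, then $\xi$ minimizes every tangent objective along $(t_k,u_k)$.

The next lemma is a pointwise variant of [2, Theorem 2.1].

**Lemma 3.3** (from tangents to normals). *Let $\sigma>0$. Suppose that, at some point of $\Gamma$, every $z'\in\mathbb R^n$ equals $x'+v'$ for a tangent vector $(x',0,v')$ with $\langle x',v'\rangle\ge\sigma|x'|^2$. Then every regular normal $(x^*,u^*,-v^*)$ at that point has $\langle x^*,v^*\rangle\ge\sigma|v^*|^2$.*

**Proof.** Choose the tangent vector for $z'=x^*-(1+2\sigma)v^*$. Put $a=x^*-\sigma v^*$ and $b=v'-\sigma x'$. Then $a-b=(1+\sigma)(x'+v^*)$, so

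$$0\le\langle a-b,x'+v^*\rangle=\langle a,v^*\rangle-\langle b,x'\rangle+\big(\langle x^*,x'\rangle-\langle v^*,v'\rangle\big)\le\langle a,v^*\rangle.\qquad\square$$

In the following proof, the idea of testing only eigenvectors comes from [1, Lemma 4.4].

**Proposition 3.4** (isolation of optimal branches). *Assume (b) and (c). Let $(x_k,u_k,0)$ be optimal with scales $t_k$, and let $(y_k,u_k,0)\in\Gamma$ with $y_k-x_k=o(t_k)$. Then $y_k=x_k$ for all large $k$.*

**Proof.** Otherwise we may suppose $y_k\ne x_k$ for all $k$. Both are fixed points of $P(\cdot,u_k)$, so its Lipschitz constant on the ball of radius $2|y_k-x_k|$ around $x_k$ is at least 1. Its Jacobian is symmetric and positive semidefinite almost everywhere. Hence the ball contains a point $z_k$ at which

$$\nabla_zP(z_k,u_k)w_k=\mu_kw_k,\qquad|w_k|=1,\qquad1-1/k\le\mu_k\le2 .$$

The points $p_k=(P(z_k,u_k),u_k,z_k-P(z_k,u_k))$ differ from $(x_k,u_k,0)$ by $o(t_k)$ and have the same $u_k$. They too form an optimal sequence. By (3.1),

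$$(z^*,u^*)\in D^*P(z_k,u_k)(w)\iff(z^*-w,u^*,z^*)\in N_\Gamma(p_k),\tag{3.3}$$

and the uniform Lipschitz bound in $z$ forces $|z^*|\le2|w|$ here.

For large $k$, $P$ is Lipschitz continuous around $(z_k,u_k)$. If not, the Mordukhovich criterion [19, 9.40] and (3.3) would give unit normals $(0,u_k^*,0)$ along a subsequence, contrary to (c). The rules for partial subgradients and scalarization [19, 10.11, 9.24], applied to $\langle w_k,P\rangle$, now give $u_k^*$ with $(\mu_kw_k,u_k^*)\in D^*P(z_k,u_k)(w_k)$. Thus

$$\big((\mu_k-1)w_k,\ u_k^*,\ \mu_kw_k\big)\in N_\Gamma(p_k).$$

If $u_k^*$ is unbounded, division by $|u_k^*|$ contradicts (c). Otherwise a cluster point gives $((\mu-1)w,u^*)\in\mathcal D(-\mu w)$ with $\mu\ge1$ and $|w|=1$, which contradicts (b). □

## 4. Proof of the Main Result

Clearly (ii) implies (i). We prove (iv)⇒(i)⇒(iii), and then derive (ii) and (iv) from (iii). We use the elementary fact that a mapping $G$ on a convex set is $C$-Lipschitz if its pointwise modulus $\limsup_{w'\to w}|G(w')-G(w)|/|w'-w|$ is at most $C$ everywhere.

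**Proof of (iv)⇒(i).** Adding a flat $h$ preserves (H) and the tangent objectives. It transforms $\Gamma$ by the $\mathcal C^1$ diffeomorphism $(x,u,v)\mapsto(x,u,v+\nabla_xh(x,u))$, whose derivative at the origin is the identity. So it also preserves $\mathcal D$, and it suffices to prove stability for $f$.

First, $P(0,u)=O(|u|)$. Otherwise there is a scaling with direction $0$ and $t_k=|P(0,u_k)|$. Lemma 3.2 yields a tangent objective $\varphi$ for which $\varphi+\frac12|\cdot|^2$ is minimized only at a unit vector, contrary to (a). Consequently,

$$\text{every scaling has a subsequence carrying a tangent objective.}\tag{4.1}$$

Next, suppose $0\neq x_k\to0$ with $f(x_k,0)\le0$. Lemma 3.2 for the scaling $(|x_k|,0)$ gives a tangent objective that vanishes at $0$ and is nonpositive at a unit vector, again contrary to (a). Hence $M_\delta(0,0)=\{0\}$ for some $\delta$, and (F) applies.

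The elements of $M_\delta(u,0)$ are $O(|u|)$. Indeed, if $x_k\in M_\delta(u_k,0)$ with $u_k\to0$ and $u_k/|x_k|\to0$, the scaling $(|x_k|,u_k)$ yields a tangent objective with direction $0$ that is minimized at a unit vector. It follows from (4.1) that every sequence $(x_k,u_k,0)$ with $x_k\in M_\delta(u_k,0)$ and $0\ne u_k\to0$ has an optimal subsequence, with $t_k=|u_k|$.

By (a), two such sequences with the same $u_k$ differ by $o(t_k)$ along a subsequence. Proposition 3.4 therefore shows that, for all small $u\neq0$, the set $M_\delta(u,0)$ is a single point $x(u)$. It also shows that $x(u)$ is isolated in $\{x\mid(x,u,0)\in\Gamma\}$. The function $x(\cdot)$ is continuous, because $m_\delta$ is continuous and $f$ is lsc.

By (b) and (c), a relation $(0,u^*)\in\mathcal D(v^*)$ forces $(u^*,v^*)=0$. Normalizing and passing to optimal subsequences, we obtain a constant $\kappa$ such that, for all small $u\neq0$,

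$$(x^*,u^*,-v^*)\in N_\Gamma(x(u),u,0)\ \Longrightarrow\ |(u^*,v^*)|\le\kappa|x^*| .$$

The set $\Gamma$ is locally closed by (3.1). By [19, 9.40], the mapping $(u,v)\mapsto\{x\mid(x,u,v)\in\Gamma\}$ has the Aubin property at $(u,0)$ for $x(u)$, with modulus at most $\kappa$. Isolation and continuity then give $|x(u')-x(u)|\le(\kappa+1)|u'-u|$ for $u'$ near $u$. Since $x(\cdot)$ is continuous at $0$, it is $(\kappa+1)$-Lipschitz on a ball around $0$. □

For necessity we need an auxiliary fact, which will be used again in §6.

**Lemma 4.1** (growth on a sector). *Let $\delta,\rho,\eta,N,\kappa_0>0$. Suppose that*

(1) *$M_\delta$ is single-valued and locally $\kappa_0$-Lipschitz on $O=\{(u,v)\mid0<|u|<\rho,\ |v|<\eta|u|\}$;*

(2) *for $|u|<\rho$, $|e|\le\eta|u|$ and $0\le c\le\eta$, the function $f(\cdot,u)-\langle e,\cdot\rangle-\frac c2|\cdot|^2$ has a minimizer over $\delta\mathbb B$ of norm at most $N|u|$.*

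*Then (iii) holds, with constants depending only on these five numbers.*

**Proof.** Let $\varepsilon=\min\{\rho/2,\eta/4\}$ and $c=\min\{\eta,\eta/(4N),1/(2\kappa_0)\}$. At $u=0$, assumption (2) gives $M_\delta(0,0)=\{0\}$ and (2.4) with $\sigma=c/2$. It also gives $|M_\delta(u,v)|\le N|u|$ on $O$.

Take two points $(u_i,v_i)\in\Sigma_\varepsilon$ at distance $\Delta>0$, with $|u_1|\ge|u_2|$. If $\Delta\le|u_1|/2$, the segment between them lies in $O$. Otherwise their images differ by at most $2N|u_1|\le4N\Delta$. So $\kappa=\max\{\kappa_0,4N\}$ works.

For $(u,v)\in\Sigma_\varepsilon$ with $u\ne0$, let $x_0=M_\delta(u,v)$. By (2) with $e=v-cx_0$, the function

$$f(x,u)-\langle v,x\rangle-\tfrac c2|x-x_0|^2$$

has a minimizer $x_1$ over $\delta\mathbb B$ with $|x_1|\le N|u|$. It remains a minimizer after $\frac c2|x-x_1|^2$ is added. Hence $x_1=M_\delta(u,v+c(x_1-x_0))$, where the argument lies in $O$. Then $|x_1-x_0|\le\kappa_0c|x_1-x_0|$, so $x_1=x_0$. This is (2.4). □

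**Proof of (i)⇒(iii).** Let $\mathcal H$ be the Banach space of flat functions on $\mathbb R^{n+d}$ with bounded Hessian, normed by $\sup|\nabla^2h|$. Fix a smooth $\psi$ equal to $0$ on $\frac14\mathbb B$ and to $1$ outside $\frac12\mathbb B$. Since $\psi(\cdot/t)h\to h$ in $\mathcal H$ as $t\searrow0$, the functions vanishing near the origin are dense.

Let $\mathcal H_N$ consist of those $h$ for which there is an $N$-Lipschitz mapping $x(\cdot)$ on $N^{-2}\mathbb B$, with $x(0)=0$, such that $x(u)$ gives a finite minimum of $(f+h)(\cdot,u)$ over $N^{-1}\mathbb B$. By the Arzelà–Ascoli theorem and lower semicontinuity, $\mathcal H_N$ is closed. By (i), these sets cover $\mathcal H$.

By Baire's theorem, some $\mathcal H_N$ contains a ball. We may center that ball at a function vanishing on $\delta\mathbb B\times\delta\mathbb B$, where $0<\delta\le1/N$. Put $\rho=\delta/N$. Then, for every $h$ of sufficiently small norm, the minimizers of $(f+h)(\cdot,u)$ over $\delta\mathbb B$ admit an $N$-Lipschitz selection on $\rho\mathbb B$ that vanishes at $0$.

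Apply this to

$$h(x,u)=-\psi\big((x,u)/t\big)\big[\langle e+Yu,x\rangle+\tfrac c2|x|^2\big],$$

where $Y$ is a matrix. The norm of $h$ is at most a constant times $|e|/t+|Y|+|c|$. We obtain $\eta>0$ such that, whenever $|e|\le2\eta t$, $|Y|\le\eta$ and $0\le c\le\eta$, the problems

$$\min_{|x|\le\delta}\ f(x,u)-\langle e+Yu,x\rangle-\tfrac c2|x|^2,\qquad t/2\le|u|\le\rho,\tag{4.2}$$

have an $N$-Lipschitz selection of solutions bounded by $N|u|$. This gives assumption (2) of Lemma 4.1 for $u\ne0$. For $u=0$, take $e=0$ and $Y=0$. The selection vanishes at $0$, so $f(x,0)\ge\frac c2|x|^2$ for $t/2\le|x|\le\delta$, and $t$ is arbitrary.

It remains to verify assumption (1). The function $\gamma_u=-m_\delta(u,\cdot)$ is finite and convex, and $\emptyset\ne M_\delta(u,v)\subset\partial\gamma_u(v)$. Call $(u,v)$ *regular* if $\gamma_u$ is differentiable at $v$. For each $u$ such $v$ are dense, and $M_\delta$ is single-valued at regular points.

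Fix $(u_0,v_0)\in O$ and $t=|u_0|$. Two regular points near $(u_0,v_0)$ with $|v_1-v_2|\le\frac\eta2|u_1-u_2|$ lie on the graph of a mapping $u\mapsto e+Yu$ admissible in (4.2). Their images under $M_\delta$ thus differ by at most $N|u_1-u_2|$.

For arbitrary regular points near $(u_0,v_0)$ at distance $\Delta>0$, choose a third regular point with $|u_3-u_1|=(1+4/\eta)\Delta$ and $|v_3-v_1|\le\Delta$. The preceding estimate applies to both pairs containing it. So $M_\delta$ is Lipschitz on the regular points near $(u_0,v_0)$, with constant $\kappa_0=N(3+8/\eta)$. Since $\partial\gamma_u(v)$ is the convex hull of the limits of nearby gradients [24, 25.6], all points near $(u_0,v_0)$ are regular. Lemma 4.1 now applies. □

**Proof of (iii)⇒(ii).** Let $R=\kappa(1+\varepsilon)$ and choose $\theta>0$ with $\theta(R+1)\le\varepsilon$, $\kappa\theta<1$ and $\theta<2\sigma$. Let $h$ be as in (ii). For small $u$, the mapping

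$$x\mapsto M_\delta(u,-\nabla_xh(x,u))$$

is a contraction of $R|u|\mathbb B$ into itself. Its fixed point $x^h(u)$ is Lipschitz in $u$, with constant $\kappa(1+\theta)/(1-\kappa\theta)$. By (2.4) and Taylor's formula,

$$(f+h)(x,u)\ge(f+h)(x^h(u),u)+(\sigma-\theta/2)|x-x^h(u)|^2$$

for $x$ in a fixed small ball. So $x^h(u)$ is the unique minimizer there, and (F) takes care of the optimal value. □

**Proposition 4.2** (normals near the solution). *Assume (iii). There is $\varepsilon_1>0$, depending only on $\delta,\varepsilon,\kappa$ and the neighborhoods in (2.1), such that in the open set*

$$\Omega=\{(x,u,v)\mid0<|u|<\varepsilon_1,\ |x-M_\delta(u,0)|+|v|<\varepsilon|u|\}$$

*the set $\Gamma$ is described by $x=M_\delta(u,v)$. Its normals $(x^*,u^*,-v^*)$ at points of $\Omega$ satisfy*

$$\langle x^*,v^*\rangle\ge2\sigma|v^*|^2,\qquad|u^*|\le\kappa|x^*|.\tag{4.3}$$

**Proof.** Choose $\varepsilon_1\le\varepsilon$ so that all triples with $|u|<\varepsilon_1$, $|v|\le\varepsilon|u|$ and $|x|\le(\kappa+\varepsilon+\kappa\varepsilon)|u|$ lie in $X\times U\times V$ and have $|x|<\delta$. The triples $(M_\delta(u,v),u,v)$ among them belong to $\Gamma$.

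Conversely, let $(x,u,v)\in\Gamma\cap\Omega$. The convex function $\gamma_u=-m_\delta(u,\cdot)$ has gradient $M_\delta(u,\cdot)$ on the open ball of radius $\varepsilon|u|$. Its resolvent $(I+\partial\gamma_u)^{-1}$ is nonexpansive and maps $M_\delta(u,0)$ to $0$. It therefore maps $x+v$ to a point $v_1$ of that ball, and $x_1=M_\delta(u,v_1)$ satisfies $x_1+v_1=x+v$. By (2.1),

$$-|x-x_1|^2=\langle v-v_1,x-x_1\rangle\ge-\tfrac12|x-x_1|^2,$$

so $(x,v)=(x_1,v_1)$.

It suffices to prove (4.3) for regular normals. The second inequality follows by varying $u$ with $v$ fixed. For fixed $u$, (2.4) gives $\langle v_1-v_2,x_1-x_2\rangle\ge2\sigma|x_1-x_2|^2$ on the graph. Difference quotients of the resolvent thus supply the tangent vectors required in Lemma 3.3, with constant $2\sigma$. □

**Proof of (iii)⇒(iv).** Write $x(u)=M_\delta(u,0)$. Let $\varphi$ be a tangent objective along $(t_k,u_k)$, and let $\xi$ be a cluster point of $x(u_k)/t_k$. Then $|\xi|\le\kappa|\omega|$. Passing to the epi-limit in (2.4) gives

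$$\varphi(\xi')\ge\varphi(\xi)+\sigma|\xi'-\xi|^2\quad\text{for all }\xi'.\tag{4.4}$$

So $\varphi$ has exactly one minimizer, and $x(u_k)/t_k$ converges to it. This proves (a). It also shows that optimal sequences eventually lie in $\Omega$, so (b) and (c) follow from (4.3). □

**Proof of (2.5).** Let $s$ be the upper limit of $|\nabla_uM_\delta(u,v)|$ over points of differentiability as $u\to0$ and $v/|u|\to0$. Each $s'>s$ is a local Lipschitz constant in $u$ on the interior of some $\Sigma_{\varepsilon'}$. As in (4.3), the right side of (2.5) is then at most $s$. For flat $h$ we have $x^h(u)=M_\delta(u,v(u))$ with $v(0)=0$ and $\operatorname{lip}v(0)=0$. So $\operatorname{lip}x^h(0)\le s$ as well.

Choose $(u_k,v_k)$ attaining $s$ in the limit, and let $t_k=|u_k|$. By (4.1) and (4.4), a subsequence of $(M_\delta(u_k,v_k),u_k,v_k)$ is optimal. The normals $(x^*,-\nabla_uM_\delta^\top x^*,-\nabla_vM_\delta^\top x^*)$ show that the right side of (2.5) equals $s$.

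Take a smooth $\chi$ with compact support away from the origin, equal to 1 where $\frac12\le|(x,u)|\le R+2$. After thinning the sequence to make the supports disjoint,

$$h(x,u)=-\sum_k\chi\big((x,u)/t_k\big)\langle v_k,x\rangle$$

is flat. For large $k$, uniqueness of the fixed point gives $x^h(u)=M_\delta(u,v_k)$ near $u_k$. Hence $\operatorname{lip}x^h(0)=s$. □

**Proof of Corollary 2.4.** The graphs of the indicated directional coderivatives cover that of $\mathcal D$, which proves sufficiency.

Assume (iii) and fix $\omega\neq0$. The cluster points of $x(t\omega)/t$ as $t\searrow0$ form a connected set. Let $\xi=\lim x(t_k\omega)/t_k$, and let $\xi_1$ be a cluster point with $|\xi_1-\xi|<\varepsilon|\omega|$. By proto-differentiability, $(\xi_1,\omega,0)$ is the limit of $(x_k,u_k,v_k)/t_k$ for some points of $\Gamma$. These eventually lie in $\Omega$. So $x_k=M_\delta(u_k,v_k)$, and $\xi_1=\xi$.

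The cluster set is thus discrete, hence a single point $\xi$. By (4.4), it minimizes every tangent objective with direction $\omega$. By (4.1), every sequence in $\Gamma$ satisfying (2.3) then has an optimal subsequence. □

## 5. Nonlinear Programs Without Nondegeneracy

Let $f$ be the essential objective of (2.7), under the assumptions of Theorem 2.6. By [1, Proposition 2.2], (H) holds. Near the origin, $\Gamma$ is described by the Karush–Kuhn–Tucker conditions, with uniformly bounded multipliers.

Let $\mathcal V$ be the vertex set of $\Lambda$. For every $\beta\in\mathbb R^m$, linear programming duality gives

$$\min\{\langle a_0,\xi\rangle\mid\langle a_i,\xi\rangle+\beta_i\le0\text{ for all }i\}=\max_{\lambda\in\mathcal V}\langle\lambda,\beta\rangle.\tag{5.1}$$

By Hoffman's error bound, the solution set depends Lipschitz continuously on $\beta$. For $\beta_i=\langle b_i,\omega\rangle$, denote it by $S(\omega)$ and denote the maximizing vertices by $\mathcal V(\omega)$. Put

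$$\varphi_{\omega,\omega'}(\xi)=\delta_{S(\omega)}(\xi)+\max_{\lambda\in\mathcal V(\omega)}\{\langle b_\lambda,\omega'\rangle+(q_0+q_\lambda)(\xi,\omega)\}.$$

In $\mathcal T(\omega,\omega')$, minimizing the first component requires $\xi\in S(\omega)$. Minimization in $\xi'$ is then a linear program whose dual feasible set is $\operatorname{conv}\mathcal V(\omega)$. Hence the $\xi$-components of the solutions are precisely the minimizers of $\varphi_{\omega,\omega'}$. For such $\xi$, a feasible pair $(\xi,\xi')$ is a solution if some $\lambda\in\Lambda$ is supported on its active indices.

**Lemma 5.1** (tangent objectives of a program). *Suppose that along a scaling the limits*

$$\gamma_\lambda=\lim_k t_k^{-2}\Big(\langle b_\lambda,u_k\rangle-\max_{\lambda'\in\mathcal V}\langle b_{\lambda'},u_k\rangle\Big)\in[-\infty,0],\qquad\lambda\in\mathcal V,$$

*exist, as can always be arranged by passing to a subsequence. The tangent objectives along it are then the functions differing by a constant from*

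$$\varphi(\xi)=\delta_{S(\omega)}(\xi)+\max_{\lambda\in\mathcal V}\{\gamma_\lambda+(q_0+q_\lambda)(\xi,\omega)\}.\tag{5.2}$$

*In particular, $\varphi_{\omega,\omega'}$ is a tangent objective along $u_k=t_k\omega+t_k^2\omega'$.*

**Proof.** Take $\alpha_k=\langle b_0,u_k\rangle+\max_{\lambda\in\mathcal V}\langle b_\lambda,u_k\rangle$. Suppose $\xi_k\to\xi$ with $\varphi_k(\xi_k)$ bounded above along a subsequence. First-order expansion and (5.1) give $\xi\in S(\omega)$. At feasible points $g_0\ge g_0+\sum_i\lambda_ig_i$, and second-order expansion of the right side gives $\liminf\varphi_k(\xi_k)\ge\varphi(\xi)$.

Conversely, let $\xi\in S(\omega)$ and $\epsilon>0$. Choose solutions $\xi_k\to\xi$ of (5.1) for

$$\beta_i=\langle b_i,u_k/t_k\rangle+t_k\big(q_i(\xi,\omega)+\epsilon\big).$$

Then $g_i(t_k\xi_k,u_k)\le-\epsilon t_k^2+o(t_k^2)$ for $i\geq1$. The value formula (5.1) gives $\limsup\varphi_k(\xi_k)\le\varphi(\xi)+C\epsilon$, where $C=\max_{\lambda\in\mathcal V}\sum_i\lambda_i$. This proves epi-convergence. Any other choice of $\alpha_k$ with a proper limit changes that limit by a constant. □

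**Lemma 5.2** (reduction to parabolas). *Let $\varphi$ be a tangent objective along $(t_k,u_k)$.*

(1) *There are vectors $\omega'_R$, $R>0$, such that the functions $\varphi_{\omega,\omega_R'}$, adjusted by constants, majorize $\varphi$ and agree with it at any given point for large $R$.*

(2) *Suppose $(x_k,u_k)$ is feasible, $x_k/t_k\to\xi\in\operatorname{argmin}\varphi$, and a set $J$ supporting some $\lambda\in\Lambda$ is active at every $(x_k,u_k)$. Then $J$ is active at a solution $(\xi,\xi')$ of some $\mathcal T(\omega,\omega')$.*

**Proof.** Suppose finitely many linear forms $L_j$ have limits $c_j\in[-\infty,\infty)$ along a sequence $p_k'$. Then there are $p'$ and $e$ such that, as $R\to\infty$, the value $L_j(p'+Re)$ equals $c_j$ if $c_j$ is finite and tends to $-\infty$ otherwise. To see this, split $p'_k$ into its components in the common kernel of the forms with finite limits and in the orthogonal complement. The second components converge to some $p'$. For $e$, take the first component with $k$ large.

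Pass to a subsequence as in Lemma 5.1 along which one vertex $\lambda^\circ$ always maximizes $\langle b_\lambda,u_k\rangle$. Then $\lambda^\circ\in\mathcal V(\omega)$, and $\gamma_\lambda=-\infty$ outside $\mathcal V(\omega)$. For $\lambda\in\mathcal V(\omega)$, the form $\langle b_\lambda-b_{\lambda^\circ},\cdot\rangle$ tends to $\gamma_\lambda$ along $(u_k-t_k\omega)/t_k^2$. Applying the observation to these forms proves (1).

For (2), use $p'_k=((x_k,u_k)-t_kp)/t_k^2$, and include also the forms $\ell_i$, $i\ge1$, with $\ell_i(p)=0$. They satisfy

$$\ell_i(p_k')+q_i(p)=t_k^{-2}g_i(x_k,u_k)+o(1).$$

Along a subsequence these expressions have limits in $[-\infty,0]$, equal to $0$ for $i\in J$. For large $R$, the vector $(\xi',\omega')=p'+Re$ makes $(\xi,\xi')$ feasible in $\mathcal T(\omega,\omega')$ with $J$ active. As in (1), $\xi$ minimizes $\varphi_{\omega,\omega'}$. Since $J$ supports $\lambda$, the pair is a solution. □

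We need one more observation. Fix $p$ and $J$, and let $(A^0_k,B^0_k)$ be the matrix with rows $\nabla g_i(0,0)+t_k\nabla q_i(p)$, $i\in J$, split into its $x$ and $u$ columns. Suppose

$$(A_k,B_k)=(A_k^0,B_k^0)+o(t_k).\tag{5.3}$$

Let $D_k$ act on $\mathbb R^J$ as the identity on $Z_J^\perp$ and as $1/t_k$ on $Z_J$. Then $D_kA_k\to\hat A$, where

$$\hat A^\top(\mu'+\mu'')=a_{\mu'}+\nabla_\xi q_{\mu''}(p)\quad\text{for }\mu'\in Z_J^\perp,\ \mu''\in Z_J.\tag{5.4}$$

Condition (N2) makes $D_kB_k$ bounded. Condition (N3) says that $\hat A$ is surjective. In that case $\ker A_k$ converges to $\ker\hat A$, which is the subspace in (N4).

**Proof of sufficiency in Theorem 2.6.** Conditions (N1)–(N4) are unaffected by flat terms, so it is enough to verify (a)–(c) for (2.7). Condition (a) follows from (N1) and Lemma 5.2(1).

Let $(x_k,u_k,v_k)$ be optimal. Consider any sets $J_k$ of at most $n$ active indices, together with multipliers $\lambda_k$ for these points supported on $J_k$. Pass to a subsequence with $J_k=J$ and $\lambda_k\to\lambda\in\Lambda$. With $\eta_k=(\lambda_k-\lambda)/t_k$, stationarity reads

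$$v_k/t_k=a_{\eta_k}+\nabla_\xi(q_0+q_\lambda)(p)+o(1).$$

Finitely generated cones are closed, so (2.8) holds. By Lemma 5.2(2), $(J,\lambda)$ is a basis, and (N2)–(N4) apply to it.

Let $(A_k,B_k)$ be the Jacobian of the constraints in $J$ at $(x_k,u_k)$; it satisfies (5.3). Let $H_k$ and $E_k$ be the $xx$ and $xu$ blocks of the Hessian of the Lagrangian for $\lambda_k$. By (5.4), $A_k$ is eventually surjective, and $\langle\zeta,H_k\zeta\rangle\ge\sigma|\zeta|^2$ on $\ker A_k$ for some $\sigma>0$. So the system

$$(I+H_k)x'+E_ku'+A_k^\top\lambda'=z',\qquad A_kx'+B_ku'=0\tag{5.5}$$

is uniquely solvable for $(x',\lambda')$. Moreover $|x'|\le C|(z',u')|$. Indeed, multiplication by $D_k$ shows that the second equation has a solution of size $O(|u'|)$, and the first equation controls the remainder in $\ker A_k$. Every choice of $(J_k,\lambda_k)$ has such a subsequence, so $\sigma$ and $C$ can be taken to serve all choices for all large $k$.

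Fix a large $k$ and a vector $(z',u')$. By Lemma 3.1 (after rescaling the objective if necessary), the points

$$x_\tau=P(x_k+v_k+\tau z',\ u_k+\tau u')$$

give elements of $\Gamma$ converging to $(x_k,u_k,v_k)$ as $\tau\searrow0$. By Carathéodory's theorem they have multipliers with at most $n$ nonzero entries. Along a sequence of values of $\tau$, the support is constant and the multipliers converge to one of the kind just considered.

The implicit function theorem, applied to the stationarity equation and the constraints in that support, shows that $(x_\tau-x_k)/\tau$ converges to the solution $x'$ of (5.5). Thus $(x',u',z'-x')$ is tangent to $\Gamma$. When $u'=0$ we have $\langle x',z'-x'\rangle=\langle x',H_kx'\rangle\ge\sigma|x'|^2$. Lemma 3.3, and separately the choice $z'=0$, show that regular normals at $(x_k,u_k,v_k)$ satisfy

$$\langle x^*,v^*\rangle\ge\sigma|v^*|^2,\qquad|u^*|\le C|x^*+v^*| .$$

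By Lemma 5.1, moving the points of an optimal sequence by $o(t_k^2)$ within $\Gamma$ preserves optimality along a subsequence. Every element of the graph of $\mathcal D$ therefore comes from regular normals along an optimal sequence. This proves (b) and (c). □

**Proof of necessity in Theorem 2.6.** Each of the modified programs is robustly stable, so Theorem 2.3(iii) and Proposition 4.2 apply to it. Condition (N1) follows from (4.4) and Lemma 5.1.

Take a basis $(J,\lambda)$ at a solution of $\mathcal T(\omega,\omega')$ with $\omega\neq0$, and take $\eta$ as in (2.8). Let $t_k=2^{-k}$ and $y_k=(x_k,u_k)=t_kp+t_k^2p'$. A flat function can have any prescribed values $\beta_k=o(t_k^2)$ and gradients $c_k=o(t_k)$ at the points $y_k$ for large $k$. One takes

$$\sum_k\chi\big((y-y_k)/t_k\big)\big(\beta_k+\langle c_k,y-y_k\rangle\big),$$

with $\chi$ a smooth cutoff of small support that equals 1 near $0$.

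We can therefore modify the constraints so that $y_k$ is feasible with active set exactly $J$, and so that the active Jacobian is any $(A_k,B_k)$ satisfying (5.3). Since $|J|\le n$, we may choose $A_k$ surjective with $|A_k-A_k^0|\le t_k^2$.

The multipliers $\lambda_{k,i}=\lambda_i+t_k\eta_i+t_k^2$, $i\in J$, are eventually positive. By (2.8),

$$v_k:=\nabla_xg_0(y_k)+A_k^\top\lambda_k=o(t_k).$$

By Lemma 5.1 the sequence $(x_k,u_k,v_k)$ is optimal for the modified program, so it eventually lies in $\Omega$.

Near each of these points the multipliers are unique, continuous and positive on $J$. Thus $\Gamma$ is a $\mathcal C^1$ manifold there. With $H_k$ and $E_k$ as before, its normals include

$$(H_k\zeta+A_k^\top\mu,\ E_k^\top\zeta+B_k^\top\mu,\ -\zeta),\qquad\zeta\in\ker A_k,\ \mu\in\mathbb R^J .$$

Hence (4.3) gives

$$|B_k^\top\mu|\le\kappa|A_k^\top\mu|\ \text{ for }\mu\in\mathbb R^J,\qquad\langle\zeta,H_k\zeta\rangle\ge2\sigma|\zeta|^2\ \text{ for }\zeta\in\ker A_k.\tag{5.6}$$

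The first inequality yields (N2) in the limit. If (N3) fails, then $\nabla_\xi q_\mu(p)+a_\nu=0$ for some nonzero $\mu\in Z_J$ and some $\nu\in\mathbb R^J$. For $\mu_k=\mu+t_k\nu$ we get

$$A_k^\top\mu_k=O(t_k^2).\tag{5.7}$$

But we were free to choose $B_k=B_k^0+O(t_k^{3/2})$ with $|B_k^\top\mu_k|\ge t_k^{3/2}$, and for that program (5.6) fails. So (N3) holds. Then $\ker A_k\to\ker\hat A$, and the second inequality in (5.6) yields (N4). □

## 6. Generic Necessity for Definable Data

We use definable choice, the monotonicity theorem and $\mathcal C^1$ cell decomposition [22]. A definable set with empty interior is negligible. By Baire's theorem, if countably many definable sets cover a nonempty open set, one of them contains an open ball. We call this the *covering principle*.

The following lemma transfers Lipschitz continuity from one variable to another. Its first step is familiar from the construction of regular stratifications; cf. [25].

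**Lemma 6.1** (generic Lipschitz dependence). *Let $G:(0,\bar t)\times U\times W\to\mathbb R^n$ be bounded and definable, with $U$ nonempty and bounded and $W$ nonempty and open. Suppose $G(t,\cdot,w)$ is $L$-Lipschitz for all $(t,w)$. Then there are $t_0,C>0$ and an open ball $W'\subset W$ on which $G(t,u,\cdot)$ is $C$-Lipschitz for all $t<t_0$ and all $u\in U$.*

**Proof.** First consider a bounded definable scalar function $a(t,w)$. By cell decomposition, we may shrink $W$ and $\bar t$ to make it $\mathcal C^1$. Each derivative $\partial a/\partial w_j$ has a limit in $[-\infty,\infty]$ as $t\searrow0$.

Suppose this limit were $+\infty$ on an open set. By the covering principle, the derivative would be nonnegative on a smaller ball for all small $t$. Fatou's lemma along a segment would then contradict boundedness. The same applies to $-\infty$. So all the limits are finite on an open set, and the covering principle bounds $\nabla_wa$ uniformly on some $(0,t_0)\times W'$. This proves the lemma when $u$ is absent.

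In general, let $s(t,w)\in[0,\infty]$ be the supremum over $u$ of the pointwise modulus of $G(t,u,\cdot)$ at $w$. Choose $u(t,w)$ definably so that this modulus is at least $\min\{s(t,w)/2,1/t\}$. By the first step, $u(t,w)$ and $g(t,w)=G(t,u(t,w),w)$ are $C_0$-Lipschitz in $w$ on a ball $W'$ for all small $t$. There,

$$\begin{aligned}|G(t,u(t,w),w')-G(t,u(t,w),w)|&\le L|u(t,w)-u(t,w')|+|g(t,w')-g(t,w)|\\&\le(L+1)C_0|w'-w|.\end{aligned}$$

Hence $s(t,w)\le2(L+1)C_0$ on $W'$ for all small $t$. □

**Proof of Theorem 2.8.** Let $\mathcal E$ be the set of $v$ for which some problem $\mathcal P(\bar u,v)$ has a stable solution $\bar x$ that is not fully stable. Let $\mathcal E_N$ be the subset for which such a pair $(\bar x,\bar u)$ satisfies Definition 1.1 with $\delta=3/N$ and Lipschitz constants $N$ on $\bar u+N^{-2}\mathbb B$. These sets are definable, and $\mathcal E=\bigcup_N\mathcal E_N$.

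If $\mathcal E$ is not negligible, some $\mathcal E_N$ contains an open ball $W$. Choose the pairs $(\bar x(v),\bar u(v))$ definably. After shrinking $W$ they are continuous, and for fixed $x_0,u_0$ we have

$$|\bar x(v)-x_0|<\frac1{2N},\qquad|\bar u(v)-u_0|<\rho:=\frac1{2N^2}.$$

For $|u-u_0|\le\rho$ and $v\in W$, the minimizer over $\bar x(v)+\frac3N\mathbb B$ lies within $1/N$ of $\bar x(v)$. It is therefore the unique minimizer $G(u,v)$ over the fixed ball $x_0+\frac2N\mathbb B$.

The mapping $G$ is $N$-Lipschitz in $u$. By Lemma 6.1, with no dependence on $t$, it is jointly Lipschitz after $W$ is shrunk again. So is the minimum value, which is $N$-Lipschitz in $u$ and is Lipschitz in $v$ because the ball is bounded. For $\bar v\in W$, the mapping $M_{1/N}$ centered at $\bar x(\bar v)$ agrees with $G$ near $(\bar u(\bar v),\bar v)$. Thus $\bar x(\bar v)$ is fully stable, a contradiction. □

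**Proof of Theorem 2.7.** Sufficiency is contained in Theorems 2.3 and 2.6. Let $w$ denote the added form in (1), or the tuple of forms in (2), and let $f_w$ be the resulting essential objective. It satisfies (H). Stability, Theorem 2.3(iii) and (N1)–(N4) are definable conditions on $w$. It is therefore enough to show that any open set $W\neq\emptyset$ on which the origin is stable contains a point satisfying the relevant criterion.

By the covering principle, we may assume that for some $N$, all $w\in W$ and all $|u|\le N^{-2}$, the function $f_w(\cdot,u)$ has a unique minimizer $x(u,w)$ over $\delta\mathbb B$, where $\delta=1/N$. We may also assume that $x(\cdot,w)$ is $N$-Lipschitz with $x(0,w)=0$. Apply Lemma 6.1 to $x(t\omega,w)/t$ for $\omega\in\mathbb B$. After shrinking $W$ to a ball with center $w_0$, we obtain, for small $u$,

$$|x(u,w)-x(u,w')|\le C|u|\,|w-w'|\qquad\text{for }w,w'\in W.\tag{6.1}$$

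For $u\ne0$, let $w[u,v]$ be obtained from $w$ by adding to the objective the form

$$(x',u')\mapsto-\langle v,x'\rangle\langle u,u'\rangle/|u|^2 .$$

At the parameter value $u$, this is the tilt by $v$. On a sector $|v|\le\eta|u|$, the difference $w[u,v]-w$ is $O(\eta)$ and its derivative in $(u,v)$ is $O(1/|u|)$.

For small $\eta$ and $w$ near $w_0$, the solution mapping of $f_w$ on this sector is thus $x(u,w[u,v])$. By (6.1) it satisfies assumption (1) of Lemma 4.1. Adding the form $-\frac c2|x|^2$ as well gives assumption (2). Consequently Theorem 2.3(iii) holds for all $w$ near $w_0$, with common constants. This proves part (1), and it gives (N1) at $w_0$ in part (2).

For (N2)–(N4) at $w_0$, take a basis and define $y_k$, $A_k$, $\lambda_k$ and $v_k$ as in the proof of necessity in Theorem 2.6. Put $s_k(u)=\langle u,u_k\rangle/|u_k|^2$. The quadratic form

$$\beta\,s_k(u)^2+s_k(u)\,\langle c,\ x-s_k(u)x_k\rangle$$

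has value $\beta$ and $x$-gradient $c$ at $y_k$, and its norm is $O(|\beta|/t_k^2+|c|/t_k)$. Hence there are $w_k\to w_0$ for which $y_k$ is feasible, with active set $J$ and active $x$-Jacobian $A_k$.

By (6.1) and (4.4), $x(u_k,w_k)=x_k+o(t_k)$. Inequality (2.1) holds uniformly for $w$ near $w_0$, by [1, Proposition 2.2] with $(u,w)$ as the parameter. Proposition 4.2 therefore applies to $f_{w_k}$ at $(x_k,u_k,v_k)$ for large $k$, with common constants, and gives (5.6). As before, this yields (N2), and it yields (N4) once (N3) is known.

To prove (N3), fix a large $k$ and $\beta\in\mathbb R^J$. In the program for $w_k$, add $\tau\beta_is_k(u)^2$ to each constraint $i\in J$. By (6.1), the solution at $(u_k,v_k)$ moves by at most $C'\tau|\beta|/t_k$, with $C'$ independent of $k$. For small $\tau>0$ its active set remains $J$, because $A_k$ is surjective and the multipliers are positive.

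Dividing by $\tau$ and taking a cluster point as $\tau\searrow0$, we find $x'$ with $A_kx'=-\beta$ and $|x'|\le C'|\beta|/t_k$. It follows that

$$|A_k^\top\mu|\ge t_k|\mu|/C'\qquad\text{for all }\mu\in\mathbb R^J .$$

This rules out (5.7), and so proves (N3). □
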